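\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\pr{{\rm Pr}}
\def\G{\mathcal G}

\begin{document}
\begin{center}
{\LARGE \textbf{Birth Processes and the Sparsest\\[2pt]
Censored Graphical Models of Extremes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Hitz and Evans model multivariate tails by asking that a positive homogeneous density, once censored at a threshold, factorize over a graph. The reduction in dimension depends on how sparse this graph can be. We determine the limit up to a constant factor.

In dimension $d$, a graph that carries such an exact factorization has at least $d^{8/5}/200$ edges and, if it is decomposable, a clique of at least $d^{3/5}/200$ nodes. Conversely, we construct positive homogeneous densities with identical marginal tails whose censored versions factorize over decomposable graphs with cliques of at most $4d^{3/5}$ nodes. Both bounds rest on a characterization of the possible graphs by the rates of a Markov birth process.
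\end{quote}

\paragraph{Introduction}
The exceedances of a regularly varying random vector are described in the limit by a vector $\g Y$ with values in $\{\g y\in\mathbb D^d:\|\g y\|_\infty\geq1\}$. Here $\mathbb D=(0,\infty)$ if only upper tails are of interest, and $\mathbb D=\mathbb R\setminus\{0\}$ otherwise. We consider the case where $d\geq2$ and $\g Y$ has a positive homogeneous density, i.e., for some $\alpha>0$,
\begin{align}\label{eq:hom}
f_{\g Y}(t\g y)=t^{-\alpha-d}f_{\g Y}(\g y)>0,\qquad t\geq1,\quad \|\g y\|_\infty\geq1.
\end{align}
To obtain a distribution on a product space, Hitz and Evans \cite{HE} fix $p\in(0,1)$ and form the censored vector
\[
\g Z=\begin{cases}
(Y_11_{|Y_1|\geq1},\ldots,Y_d1_{|Y_d|\geq1})&\text{with probability }p,\\
\g 0&\text{with probability }1-p.
\end{cases}
\]
It has a density $f_{\g Z}$ when each coordinate is equipped with the Lebesgue measure plus a unit mass at $0$. Let $\G=(V,E)$ be a graph on $V=\{1,\ldots,d\}$ with set of cliques $\mathcal C$. For given $\mathbb D$, $\alpha$ and $p$, we call $\G$ {\em admissible\/} if some density satisfying (\ref{eq:hom}) gives
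\begin{align}\label{eq:fact}
f_{\g Z}(\g z)=\prod_{C\in\mathcal C}\psi_C(\g z_C)\quad\text{almost everywhere (a.e.)}
\end{align}
for non-negative functions $\psi_C$. By the Hammersley-Clifford theorem \cite{L}, (\ref{eq:fact}) is the Markov property of $\g Z$.

The last section of \cite{HE} derives (\ref{eq:fact}) from asymptotic conditional independence, assuming that the limiting density is positive, and proposes to select a decomposable graph and fit its cliques separately. It does not determine which graphs are admissible. We prove that {\em the smallest number of edges of an admissible graph is of order $d^{8/5}$, and that the smallest possible size of the largest clique of an admissible decomposable graph is of order $d^{3/5}$\/} (Theorem~\ref{thm:main}). The constants do not depend on $\mathbb D$, $\alpha$ or $p$. An exact model of this kind can thus reduce the dimension from $d$ to the order of $d^{3/5}$, and no further.

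Two related questions have very different answers. For max-stable vectors with a positive continuous density, conditional independence implies independence \cite{PS}. On the other hand, Engelke and Hitz \cite{EH} factorize the uncensored density $f_{\g Y}$, and in their sense every tree carries a positive model; see \cite{EIS} for an extension to general infinite measures. The obstruction that we find is due to censoring.

In Section~\ref{sec:birth}, we show that admissibility is equivalent to the solvability of a finite system of equations in positive unknowns. As the threshold is lowered, the coordinates emerge above it one after the other, and the unknowns are the rates at which they do so. To pass from rates to a density, we combine a process of the type introduced by Freund \cite{F} with the standard representation of generalized Pareto vectors through an independent exponential variable \cite{RSW}.

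On a set of $n$ pairwise non-adjacent nodes, the equations express the indicator of the empty set as a sum of positive products, up to an affine function. The closest problem that we know of is that of Chen and Moitra \cite{CM}, who show that a mixture of $r$ binary product distributions is determined by its moments of order up to $2r$, but not by those of order up to $c\sqrt r$. This corresponds to a number of terms between $n$ and $n^2$, up to constants. For our purpose, the lower bound must count only the terms that involve one given variable, and the construction must have small total weight. Sections~\ref{sec:lower} and~\ref{sec:upper} show that the answer is of order $n^{3/2}$. Section~\ref{sec:main} deduces the bounds for graphs.

\section{Censored Factorizations and Birth Processes}\label{sec:birth}
Let $\Sigma=\{1\}$ or $\{-1,1\}$ be the set of signs that occur in $\mathbb D$. A {\em pattern\/} is an element $\g a$ of $(\Sigma\cup\{0\})^V$, and $\g e_k$ denotes the $k$th unit vector. A function of $\g a$ is {\em $\G$-additive\/} if it is a sum of functions of $\g a_C$, $C\in\mathcal C$.

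A {\em system of rates\/} consists of numbers $q_{k\sigma}(\g a)>0$, one for each $k\in V$, $\sigma\in\Sigma$ and pattern with $a_k=0$. It is {\em local\/} if each $\log q_{k\sigma}$ is a sum of functions of $\g a_C$ over the cliques $C$ that contain $k$. The total rate is $q(\g a)=\sum_{k:a_k=0}\sum_\sigma q_{k\sigma}(\g a)$.

\begin{theorem}[Characterization of Admissible Graphs]\label{thm:char}
For every graph $\G$, the two statements below are equivalent.
\begin{enumerate}[(i)]
\item $\G$ is admissible.
\item There is a local system of rates such that $q(\g 0)=p$ and the function
$\Psi(\g a):=1-p+q(\g a)-1_{\g a=\g 0}$ is $\G$-additive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): extend $f_{\g Y}$ to $\mathbb D^d$ by homogeneity and substitute $y_i=\sigma_ie^{x_i}$. The Jacobian is a product, so (\ref{eq:fact}) is preserved. The density $pf_{\g Y}$ becomes a family of positive functions with $\lambda_{\g\sigma}(\g x+s\g 1)=e^{-\alpha s}\lambda_{\g\sigma}(\g x)$. On a pattern $\g a$ with support $A\neq\emptyset$, the censored density is
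\[
f_{\g a}(\g x_A)=\sum_{\g\sigma:\,\g\sigma_A=\g a_A}\int_{\g x_{A^c}<\g 0}\lambda_{\g\sigma}(\g x)\,d\g x_{A^c},\qquad \g x_A\geq\g 0,
\]
and $f_{\g 0}=1-p$. Replacing the upper limits $0$ by $-s$ in this integral gives $e^{\alpha s}f_{\g a}(\g x_A+s\g 1)$. Hence $f_{\g a}(\g x_A+s\g 1)\to f_{\g a}(\g x_A)$ as $s\downarrow0$, by monotone convergence. Splitting the integral according to the largest coordinate of $\g x_{A^c}$, we also get
\begin{align}\label{eq:flux}
f_{\g a}(\g x_A)=e^{\alpha s}f_{\g a}(\g x_A+s\g 1)+\sum_{k\notin A}\sum_\sigma\int_0^se^{\alpha u}f_{\g a+\sigma\g e_k}(\g x_A+u\g 1,0)\,du,
\end{align}
where the last argument is $x_k$. The function $f_{\g a+\sigma\g e_k}(\cdot,0)$ is integrable, since by homogeneity its integral is at most $\alpha p\,\pr(|Y_k|\geq1)$. Splitting $\{\max_ix_i\geq0\}$ in the same way shows that $\sum_{k,\sigma}f_{\sigma\g e_k}(0)=\alpha p$.

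For $\g\xi\in(0,\infty)^{V\times\Sigma}$, write $\g\xi_{\g a}=(\xi_{i,a_i})_{i\in A}$ and, for all patterns including $\g 0$,
\[
g(\g a,s)=f_{\g a}(\g\xi_{\g a}+s\g 1),\qquad
g_{k\sigma}(\g a,s)=f_{\g a+\sigma\g e_k}(\g\xi_{\g a}+s\g 1,s)\quad\text{if }a_k=0.
\]
Almost every $\g\xi$ has the following three properties, and we fix such a $\g\xi$. First, these functions of $s\geq0$ are finite, positive and continuous at $0$. Second, by (\ref{eq:flux}) and Lebesgue's differentiation theorem on lines of direction $\g 1$, the right derivatives satisfy
\begin{align}\label{eq:der}
-\partial_sg(\g a,0)=\alpha g(\g a,0)+\sum_{k\notin A}\sum_\sigma g_{k\sigma}(\g a,0),\qquad\g a\neq\g 0.
\end{align}
Third, by Fubini's theorem, for a.e.\ $s>0$ the identity (\ref{eq:fact}) holds at each of the finitely many points that appear in the definitions of $g$ and $g_{k\sigma}$.

For these $s$, $\log g(\cdot,s)$ is $\G$-additive, and $\log\{g_{k\sigma}(\cdot,s)/g(\cdot,s)\}$ is a sum over the cliques containing $k$. Both conditions define linear subspaces of a finite-dimensional space, so they persist at $s=0$, and $\partial_s\log g(\cdot,0)$ is $\G$-additive too. The rates
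\[
q_{k\sigma}(\g a)=\frac{1-p}{\alpha}\,\frac{g_{k\sigma}(\g a,0)}{g(\g a,0)}
\]
are therefore local, and $q(\g 0)=p$. Finally, $\Psi(\g a)=-\alpha^{-1}(1-p)\,\partial_s\log g(\g a,0)$: this is (\ref{eq:der}) when $\g a\neq\g 0$, and both sides vanish when $\g a=\g 0$.

(ii) $\Rightarrow$ (i): start a Markov process at $\g 0$ and let it jump from $\g a$ to $\g a+\sigma\g e_k$ at rate $q_{k\sigma}(\g a)$. Let $\beta_k$ be the time at which coordinate $k$ becomes non-zero, called its birth, and let $\sigma_k$ be its sign. Let $\mathcal T$ be an independent exponential time of rate $1-p$. The event $\{\mathcal T>\min_k\beta_k\}$ has probability $p$. Conditionally on it, define
\begin{align}\label{eq:Y}
Y_k=\sigma_k\exp\{(1-p)(\mathcal T-\beta_k)/\alpha\},\qquad k\in V.
\end{align}
By lack of memory, $\|\g Y\|_\infty$ is Pareto with index $\alpha$ and independent of $\g Y/\|\g Y\|_\infty$. Since all rates are positive, $\g Y$ has a density satisfying (\ref{eq:hom}).

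Up to a transformation of each coordinate, $\g Z$ consists of the pattern $\g a$ at time $\mathcal T$ and the ages $x_k=\mathcal T-\beta_k$ on its support $A$. Let $\g a^s$ be the pattern that retains only the coordinates of age greater than $s$. The density of the pattern and the ages is
\begin{align}\label{eq:path}
(1-p)\prod_{k\in A}q_{k,a_k}(\g a^{x_k})\,\exp\left\{-\int_0^\infty\Psi(\g a^s)\,ds\right\}.
\end{align}
Indeed, each birth contributes its rate, and $\mathcal T$ contributes $1-p$. A holding time $u$ in a state $\g b\neq\g 0$ contributes $e^{-u\Psi(\g b)}$. The holding time in $\g 0$ is unobserved and contributes $\int_0^\infty e^{-u}du=1$, in agreement with $\Psi(\g 0)=0$. Now write $\Psi$ as a sum of clique functions that vanish at $\g 0$. Since the rates are local and $\g a^s_C$ depends only on the signs and ages in $C$, (\ref{eq:path}) factorizes over the cliques.
\end{proof}

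\begin{corollary}[Dominating Node]\label{cor:dom}
An admissible graph has a node adjacent to all the others.
\end{corollary}

\begin{proof}
Otherwise, no clique and no term $1_{a_k=0}\,q_{k\sigma}(\g a)$ involves all coordinates. Then $1_{\g a=\g 0}$ is a sum of functions that each ignore a coordinate, so its alternating sum over $\{0,1\}^V$ vanishes. But this sum is $1$.
\end{proof}

\section{Lower Bound for Product Representations}\label{sec:lower}
Write $[n]=\{1,\ldots,n\}$. A function of $A\subseteq[n]$ is {\em affine\/} if it has the form $c_0+\sum_{i\in A}c_i$. A {\em product representation of order $n$\/} consists of a finite set $\Omega$ and positive functions $w,b_1,\ldots,b_n$ on $\Omega$ such that
\begin{align}\label{eq:rep}
A\mapsto\sum_{\omega\in\Omega}w(\omega)\prod_{i\in A}b_i(\omega)-1_{A=\emptyset}\quad\text{is affine.}
\end{align}
Its {\em mass\/} is $\sum_\omega w(\omega)$. The next result places no restriction on the size of $\Omega$.

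\begin{theorem}[Number of Terms Involving One Variable]\label{thm:lower}
In every product representation of order $n\geq2$, some $b_i$ differs from $1$ on at least $n^{3/2}/800$ points.
\end{theorem}

The proof studies intersections of spaces of multilinear polynomials. Positivity keeps these intersections small, whereas the term $1_{A=\emptyset}$ forces them to grow. Step~3 is a multilinear variant of the determinant trick \cite[Proposition~2.4]{AM}.

\begin{proof}
{\em Step 1: moments.} The alternating sum of (\ref{eq:rep}) over the subsets of $S$ gives $\sum_\omega w\prod_{i\in S}(1-b_i)=1$ whenever $|S|\geq2$. Put $y_i=(1-b_i)/b_i$ and $y_S=\prod_{i\in S}y_i$, and let $\nu$ be the measure on $\Omega$ with positive weights $w\,b_1\cdots b_n$. Expanding $b_i=1-(1-b_i)$ for $i\notin S$, we find
\begin{align}\label{eq:mom}
\int y_S\,d\nu=\sum_{B\subseteq[n]\setminus S}(-1)^{|B|}=1_{S=[n]},\qquad|S|\geq2.
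\end{align}
Let $\Omega_i=\{y_i\neq0\}$ and $K=\max_i|\Omega_i|$. By (\ref{eq:mom}), the sets $\Omega_i$ have a common point. In particular $K\geq1$, and we may assume $n\geq5$.

{\em Step 2: small intersections.} Fix distinct $u,v\in[n]$ and regard all functions as functions on $\Omega'=\Omega_u\cap\Omega_v$. Let $L_S$ be the span of the $y_B$ with $B\subseteq S$. For a space of functions $U$, set
\[
U[i]=U+y_iU,\qquad\partial_iU=\dim U[i]-\dim U.
\]
Let $T,S,S'$ be disjoint subsets of $[n]\setminus\{u,v\}$ with $|S|+|S'|<n-2$, and consider
\[
U=U(T,S,S'):=L_{T\cup S}\cap L_{T\cup S'},
\]
which contains the constants.

We claim that $y_uL_S\cap y_vL_{S'}=\{0\}$. Suppose that $\phi=y_uP=y_vP'$ on $\Omega'$, where $P$ and $P'$ are multilinear polynomials in the variables of $S$ and $S'$. The function $y_uy_vPP'$ equals $\phi^2$ on $\Omega'$ and vanishes on the rest of $\Omega$. Its integral is zero by (\ref{eq:mom}), so $\phi=0$.

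It follows that $U$ embeds in $(L_{T\cup S\cup\{u\}}/y_uL_S)\oplus(L_{T\cup S'\cup\{v\}}/y_vL_{S'})$. As $y_u$ and $y_v$ have no zero on $\Omega'$,
\begin{align}\label{eq:dim}
\dim U\leq(\dim L_{T\cup S\cup\{u\}}-\dim L_S)+(\dim L_{T\cup S'\cup\{v\}}-\dim L_{S'}).
\end{align}
Call an index {\em free\/} if it lies outside $T\cup S\cup S'\cup\{u,v\}$. For free $i$, the natural map from $U[i]$ to $(L_{T\cup S}[i]/L_{T\cup S})\oplus(L_{T\cup S'}[i]/L_{T\cup S'})$ has kernel $U$, whence
\begin{align}\label{eq:bd}
\partial_iU\leq\partial_iL_{T\cup S}+\partial_iL_{T\cup S'}.
\end{align}

{\em Step 3: reducible pairs.} Call a pair of distinct free indices {\em reducible\/} if $y_iy_jU\subseteq U[i]+U[j]$. Let $\phi_1,\ldots,\phi_N$ be a basis of $U$, and suppose that there are $N$ disjoint reducible pairs $\{i_l,j_l\}$. Then
\[
y_{i_l}y_{j_l}\phi_l=\sum_{k=1}^NA_{lk}(y_{i_l},y_{j_l})\,\phi_k,\qquad l=1,\ldots,N,
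\]
for polynomials $A_{lk}$ of degree at most one. Since $1\in U$, the $\phi_k$ have no common zero, so the determinant of the matrix $(y_{i_l}y_{j_l}1_{l=k}-A_{lk})_{l,k}$ vanishes on $\Omega'$. Different rows use different variables. The determinant is therefore a multilinear polynomial, in which the product of all its $2N$ variables has coefficient $1$.

Multiply it by the product of the other $n-2N$ variables, among which are $y_u$ and $y_v$. The result vanishes on all of $\Omega$, yet has integral $1$ by (\ref{eq:mom}). This contradiction shows that a maximal family of disjoint reducible pairs has fewer than $N$ members. Consequently, {\em some set of fewer than $2\dim U$ indices meets every reducible pair.}

{\em Step 4: growth.} For distinct free $i,j$, put $U_i=U(T\cup\{i\},S,S')$, define $U_j$ likewise, and let
\[
\gamma=\dim U(T,S\cup\{i\},S'\cup\{j\})-\dim U.
\]
We have $U[i]\subseteq U_i$, $U[j]\subseteq U_j$ and $U_i\cap U_j\subseteq U(T,S\cup\{i\},S'\cup\{j\})$. The kernel of the natural map $U[i]/U\to U_j[i]/U_j$ thus has dimension at most $\gamma$, and its cokernel has dimension $c_i\leq\partial_iU_j-\partial_iU+\gamma$. Define $c_j$ symmetrically.

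Suppose that $c_i=c_j=\gamma=0$, and let $\phi\in U$. Then $y_iy_j\phi$ belongs to $U_j[i]=U[i]+U_j$ and to $U_i[j]=U[j]+U_i$. Write it as $\chi_i+\psi_j=\chi_j+\psi_i$, with $\chi_k\in U[k]$ and $\psi_k\in U_k$. The function $\psi_j-\chi_j=\psi_i-\chi_i$ lies in $U_i\cap U_j=U$. Hence $\psi_j\in U[j]$, and the pair is reducible. As $c_i,c_j,\gamma$ are non-negative integers, we obtain in all cases
\begin{align}\label{eq:growth}
1\leq1_{\{i,j\}\text{ reducible}}+(\partial_iU_j-\partial_iU)+(\partial_jU_i-\partial_jU)+3\gamma.
\end{align}

{\em Step 5: averaging.} Let $M=\lfloor n/5\rfloor$ and $m=\lfloor\sqrt M\rfloor$. Choose $u,v,T,S,S'$ uniformly at random, disjoint, with $|T|=t\leq m$ and $|S|=|S'|=s<2M$. Let $D(t,s)$ be the mean of $\dim U$. For $s<M$, let $B(t,s)$ be the mean of $\partial_iU$, where $i$ is a uniform free index.

Define $\Delta(s)$ as the mean of $\partial_iL_S$ for random disjoint $v,S,i$ with $|S|=s$, when the functions are considered on $\Omega_v$ instead of $\Omega'$. These means telescope, so $\sum_s\Delta(s)\leq K$. Restricting from $\Omega_v$ to $\Omega'$ maps $L_S[i]/L_S$ onto the corresponding quotient, and so cannot increase $\partial_iL_S$; this holds also for $i=u$. To bound the first bracket in (\ref{eq:dim}), add to $S$ the elements of $T$ in random order and then $u$. The second bracket has the same mean. Together with (\ref{eq:bd}), this gives
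\[
D(t,s)\leq2\sum_{h=0}^t\Delta(s+h),\qquad B(t,s)\leq2\Delta(s+t).
\]
Moreover, $D(t,s)$ is non-decreasing in $s$, because $U$ increases with $S$ and $S'$. Averaging the first bound over $M\leq s<2M$ and summing the second, we get
\begin{align}\label{eq:means}
D(t,s)\leq\frac{2(t+1)K}{M}\quad\text{for }s\leq M,\qquad\sum_{s<M}B(m,s)\leq2K.
\end{align}
When $t<m$ and $s<M$, more than $2M$ indices are free. By Step~3, a uniform pair of them is reducible with conditional probability at most $2\dim U/M$. The mean of (\ref{eq:growth}) therefore yields
\[
1\leq\frac{2D(t,s)}{M}+2\{B(t+1,s)-B(t,s)\}+3\{D(t,s+1)-D(t,s)\}.
\]
Sum over $0\leq t<m$ and $0\leq s<M$, and apply (\ref{eq:means}):
\[
mM\leq4K+\frac{5m(m+1)}{M}K\leq14K.
\]
Since $M\geq n/9$ and $m\geq\sqrt M/2$, we conclude that $K\geq n^{3/2}/756$.
\end{proof}

\section{Product Representations of Small Mass}\label{sec:upper}
We now attain the order $n^{3/2}$. The condition $q(\g 0)=p$ in Theorem~\ref{thm:char} obliges us to control the mass as well. The terms will be indexed by intersection points of $n$ parallel lines with a plane curve of degree about $2\sqrt n$. The choice of degree is suggested by Weierstrass's gap theorem, but the proof does not use it.

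We need two classical facts on divided differences \cite{dB}. For a polynomial $R$ of degree at most $|S|-1$ and distinct numbers $s_k$, $k\in S$,
\begin{align}\label{eq:dd}
\sum_{k\in S}\frac{R(s_k)}{\prod_{i\in S\setminus\{k\}}(s_k-s_i)}=\text{the coefficient of }s^{|S|-1}\text{ in }R.
\end{align}
Also, if a function is analytic at $0$, its divided difference on $k$ nodes tends to its Taylor coefficient of order $k-1$ as the nodes tend to $0$.

\begin{theorem}[Representation with Prescribed Mass]\label{thm:upper}
For all $n\geq1$ and $H>0$, there is a product representation of order $n$ and mass $H$ with $|\Omega|=2n\lfloor\sqrt n\rfloor$.
\end{theorem}

\begin{proof}
{\em Step 1: the curve.} Let $\kappa=\lfloor\sqrt n\rfloor$ and $m=2\kappa$, so that $n\leq\kappa^2+m$. Put
\[
\Pi(z)=\prod_{l=1}^m(z-l),\qquad F(t,z)=t\,\Pi(z)+(t-1)z^\kappa.
\]
For large $|z|$, the equation $F=0$ reads $t=\tau(z):=z^\kappa/\{\Pi(z)+z^\kappa\}$, and $\tau(z)\sim z^{-\kappa}$.

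For small $\delta>0$ and $k\in[n]$, let $s_k=1+k\sqrt\delta$ and $F_k(z)=F(s_k+\delta z,z)$. This polynomial has degree $m+1$ and leading coefficient $\delta$, and it tends to $\Pi$ coefficientwise as $\delta\to0$. It therefore has $m$ simple real roots $z_{kl}\to l$, $l\in[m]$, and one further real root $z_k^*\to-\infty$. The $z_k^*$ are distinct, because $s_k=\tau(z_k^*)-\delta z_k^*$. We call the $n$ points $(\tau(z_k^*),z_k^*)$ {\em remote}.

{\em Step 2: polynomials vanishing at the remote points.} For each $e\in[n]$ there is a monomial $h_e(t,z)$ of total degree at most $m-1$ with $h_e(\tau(z),z)\sim z^{m-e}$. If $e\leq m$, take $z^{m-e}$. Otherwise $-\kappa^2\leq m-e<0$, so that $m-e=a-\kappa b$ with $0\leq a<\kappa$ and $1\leq b\leq\kappa$, and we take $t^bz^a$. The functions
\[
\phi_e(\zeta)=\zeta^{m-1}h_e\{\tau(1/\zeta),1/\zeta\}=\zeta^{e-1}\{1+O(\zeta)\}
\]
are analytic at $0$. Consider interpolation by $\sum_ec_e\phi_e$ at the nodes $\zeta_k=1/z_k^*$, and express it through the divided differences on $\zeta_1,\ldots,\zeta_k$, $k\in[n]$. As $\delta\to0$, the matrix of this system tends to a triangular matrix with unit diagonal. Thus, for small $\delta$, arbitrary values can be interpolated. If they are the values of a fixed function analytic at $0$, the coefficients remain bounded.

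Apply this to $\zeta^{m-1}\Pi'(1/\zeta)/\{1-\tau(1/\zeta)\}$, and to the values $-1/\zeta_k$. We obtain two polynomials of total degree at most $m$,
\[
Q(t,z)=\Pi'(z)+(t-1)\sum_ec_eh_e(t,z),\qquad
\tilde Q(t,z)=z^m+\sum_e\tilde c_eh_e(t,z),
\]
that vanish at all remote points, and the $c_e$ are bounded as $\delta\to0$. Set
\[
\mu_{kl}=\frac{Q(s_k+\delta z_{kl},z_{kl})}{F_k'(z_{kl})},\qquad
\tilde\mu_{kl}=\frac{\tilde Q(s_k+\delta z_{kl},z_{kl})}{F_k'(z_{kl})},\qquad
\epsilon_{kl}=\delta z_{kl}.
\]
Then $\mu_{kl}\to\Pi'(l)/\Pi'(l)=1$. From now on, fix $\delta$ so small that $\mu_{kl}>0$ and $0<\epsilon_{kl}<\sqrt\delta$ for all $k,l$.

{\em Step 3: positive weights with polynomial moments.} The expression $z^{-m-1}F(s+\delta z,z)$ is a polynomial in $s/z$ and $1/z$ with constant term $\delta$, and $z^{-m}Q(s+\delta z,z)$ is a polynomial in the same quantities. Expansion at $z=\infty$ gives
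\[
\frac{Q(s+\delta z,z)}{F(s+\delta z,z)}=\sum_{j\geq0}P_j(s)z^{-j-1},
\]
where $P_j$ is a polynomial of degree at most $j$. At $s=s_k$, the residue at $z_k^*$ is zero, so partial fractions yield $\sum_l\mu_{kl}z_{kl}^j=P_j(s_k)$. In the same way, $\sum_l\tilde\mu_{kl}z_{kl}^j=\tilde P_j(s_k)$ with $\deg\tilde P_j\leq j$. The coefficient of $s^j$ in $\tilde P_j$ is determined by the terms of highest total degree in $\tilde Q$ and $F$. These are $z^m$ and $tz^m$, with ratio $1/(s+\delta z)$, so the coefficient is $(-1)^j\delta^{-j-1}$.

Choose $N$ so large that all the weights $v_{kl}=N\mu_{kl}/z_{kl}-\delta\tilde\mu_{kl}$ are positive. For $j\geq1$,
\begin{align}\label{eq:R}
\sum_lv_{kl}\epsilon_{kl}^j=R_j(s_k),\qquad R_j=N\delta^jP_{j-1}-\delta^{j+1}\tilde P_j,
\end{align}
and $R_j$ has degree $j$ and leading coefficient $(-1)^{j+1}$.

{\em Step 4: the representation.} Define
\[
\Phi(A)=\sum_{k\in A}\sum_{l=1}^mv_{kl}\prod_{i\in A\setminus\{k\}}\left(1+\frac{\epsilon_{kl}}{s_k-s_i}\right),\qquad A\subseteq[n].
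\]
All factors are positive, since $|s_k-s_i|\geq\sqrt\delta$. Expand the products, and group the terms according to the set $S$ formed by $k$ and the indices $i$ for which the fraction is chosen. By (\ref{eq:R}) and (\ref{eq:dd}), each $S\subseteq A$ with $|S|\geq2$ contributes $(-1)^{|S|}$. Hence
\[
\Phi(A)=\sum_{k\in A}\sum_lv_{kl}+1_{A=\emptyset}-1+|A|.
\]
The function $\Phi$ is a sum of $nm$ terms of the form $v\prod_{i=1}^ng_i(1_{i\in A})$, with $v>0$, $g_i(1)>0$ and $g_i(0)\geq0$. It remains to remove the zeros and adjust the mass.

For $\theta\in(0,1)$, let the random set $\Xi$ contain each index independently with probability $1-\theta$, and put $\Phi_\theta(A)=\theta^{-n}\,{\rm E}\,\Phi(A\cup\Xi)$. The expectation replaces $g_i(0)$ by $\theta g_i(0)+(1-\theta)g_i(1)>0$ and leaves $g_i(1)$ unchanged. Thus $\Phi_\theta$ is a sum of $nm$ positive products, and $\Phi_\theta(A)-1_{A=\emptyset}$ is affine. The mass $\Phi_\theta(\emptyset)$ is continuous in $\theta$. It tends to $\Phi(\emptyset)=0$ as $\theta\to1$, and to infinity as $\theta\to0$ because $\Phi([n])>0$. It therefore takes the value $H$.
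\end{proof}

\section{Sparsest Graphical Models of Exceedances}\label{sec:main}
We return to the censored vector. Recall that the nodes of a decomposable graph can be removed one at a time so that the remaining neighbors of each form a complete set \cite{L}. If its largest clique has $c$ nodes, it therefore has at most $cd$ edges.

\begin{theorem}[Optimal Order of Sparsity]\label{thm:main}
Let $d\geq2$, $\alpha>0$, $p\in(0,1)$, and let $\mathbb D$ be $(0,\infty)$ or $\mathbb R\setminus\{0\}$.
\begin{enumerate}[(i)]
\item In an admissible graph, at most $300k^{5/3}$ nodes have degree at most $k$, for every $k\geq1$. The graph has at least $d^{8/5}/200$ edges. If it is decomposable, it has a clique of at least $d^{3/5}/200$ nodes.
\item There is an admissible decomposable graph whose cliques have at most $4d^{3/5}$ nodes, and which thus has at most $4d^{8/5}$ edges. The density can be chosen so that $\pr(\sigma Y_k\geq1)$ is the same for all $k\in V$ and $\sigma\in\Sigma$.
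\end{enumerate}
\end{theorem}

\begin{proof}
(i): let $I$ be a set of $n\geq2$ pairwise non-adjacent nodes, each of degree at most $k$. Take the rates of Theorem~\ref{thm:char} and evaluate them at the indicator patterns of the sets $A\subseteq I$. A clique meets $I$ in at most one node, so $\Psi$ is an affine function of $A$. For $j\in I$, the rate $q_{j\sigma}$ is constant on the sets not containing $j$, so its contribution to $q$ is affine as well. For $j\notin I$, locality gives
\[
q_{j\sigma}=w(j,\sigma)\prod_{i\in A}b_i(j,\sigma),
\]
with positive factors and with $b_i(j,\sigma)=1$ unless $i$ and $j$ are adjacent. We thus have a product representation of order $n$ on $(V\setminus I)\times\Sigma$ in which each $b_i$ differs from $1$ on at most $2k$ points. By Theorem~\ref{thm:lower}, $n\leq(1600k)^{2/3}$, which also holds if $n\leq1$.

If $d_k$ nodes have degree at most $k$, a greedy choice finds at least $d_k/(k+1)$ of them that are pairwise non-adjacent. Hence $d_k\leq2k(1600k)^{2/3}\leq300k^{5/3}$. Take $k=4|E|/d$, twice the mean degree, which is at least $1$ by Corollary~\ref{cor:dom}. Then $d_k\geq d/2$, so $k\geq(d/600)^{3/5}\geq d^{3/5}/50$. This proves the bound on the edges, and the bound on the cliques follows.

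(ii): attaching independent symmetric signs to the coordinates preserves (\ref{eq:hom}) and (\ref{eq:fact}). We may thus suppose that $\mathbb D=(0,\infty)$ and identify patterns with subsets of $V$. If $d\leq32$, then $d\leq4d^{3/5}$, and we take the complete graph with $f_{\g Y}(\g y)\propto\|\g y\|_\infty^{-\alpha-d}$.

For $d>32$, let $n=\lfloor d^{2/5}\rfloor$ and $r=2n\lfloor\sqrt n\rfloor\leq2d^{3/5}$, so that $r+n<d$. Partition $V$ into a set $\Omega$ of $r$ nodes and non-empty blocks $W_1,\ldots,W_n$ of at most $\lceil(d-r)/n\rceil\leq d/n\leq2d^{3/5}$ nodes. The graph with cliques $\Omega\cup W_i$, $i\in[n]$, is decomposable and has the required clique sizes.

Choose $H\in(0,p)$ so close to $p$ that $\eta:=(p-H)/(d-r)<(1-p)H$. Theorem~\ref{thm:upper} provides a product representation of order $n$ and mass $H$ on $\Omega$. For constants $\rho_k>0$ and $k\notin A$, define
\[
q_k(A)=\begin{cases}
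w(k)\prod_{i:\,A\cap W_i\neq\emptyset}b_i(k)&\text{if }A\cap\Omega=\emptyset\text{ and }k\in\Omega,\\
\eta&\text{if }A\cap\Omega=\emptyset\text{ and }k\notin\Omega,\\
\rho_k&\text{if }A\cap\Omega\neq\emptyset.
\end{cases}
\]
A function is $\G$-additive as soon as, for each value of $A\cap\Omega$, it is a sum of functions of the sets $A\cap W_i$. This applies to $\log q_k$ for $k\in\Omega$, and such a node lies in every clique. For $k\notin\Omega$, the rate depends only on $A\cap\Omega$. The rates are therefore local. By (\ref{eq:rep}), the same criterion applies to $q(A)-1_{A=\emptyset}$, and $q(\emptyset)=H+(d-r)\eta=p$. Theorem~\ref{thm:char} shows that the graph is admissible, with $\g Y$ given by (\ref{eq:Y}).

It remains to choose the $\rho_k$. Let $\beta_*$ be the time of the first birth in $\Omega$. The probabilities
\[
\pi=\pr(\beta_*<\mathcal T),\quad
\ell_k=\pr(\beta_k\leq\beta_*,\,\beta_k<\mathcal T),\quad
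u_k=\pr(\beta_*<\beta_k,\,\beta_*<\mathcal T)
\]
do not depend on these constants. They satisfy $\ell_k+u_k\geq\pi$, and
\[
p\,\pr(Y_k\geq1)=\pr(\beta_k<\mathcal T)=\ell_k+u_k\frac{\rho_k}{\rho_k+1-p}.
\]
The $\ell_k$ with $k\in\Omega$ are positive and sum to $\pi$, so each is less than $\pi$. For $k\notin\Omega$, we have $\ell_k\leq\eta/(1-p)<H\leq\pi$, since $H$ is the probability that a birth in $\Omega$ precedes $\mathcal T$ and all other births. Any value in $(\max_k\ell_k,\pi)$ can thus be given to all the probabilities $\pr(\beta_k<\mathcal T)$ at once.
\end{proof}

The vector constructed in (ii) is its own limit of exceedances, since $t^{-1}\g Y$ given $\|\g Y\|_\infty\geq t$ is distributed as $\g Y$ for all $t\geq1$. Part (i) requires no smoothness of the density. It does require the positivity assumed in \cite{HE}, as the following example shows.

\begin{example}[Ordered Coordinates]
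Let $Y_1$ be Pareto with index $\alpha$, and let $Y_{k+1}=\xi_kY_k$ for independent uniform variables $\xi_k$ on $(0,1)$. The density of $\g Y$ is homogeneous and supported on $\{y_1>\cdots>y_d\}$. Once a coordinate is censored, so are all the later ones. Hence $\g Z$ is a Markov chain with absorbing state $0$, and its density factorizes over a path.
\end{example}

We have not tried to optimize the constants. The densities in Theorem~\ref{thm:main}(ii) may jump across the hyperplanes $|y_i|=|y_j|$, and we do not know whether continuous ones attain the same order. Our bounds also concern exact factorizations only. For inference, it would be useful to know how closely a given family, such as the censored H\"usler-Reiss distributions, can be approximated on a sparser graph.

\begin{thebibliography}{10}\small
\bibitem{AM} M.~F. Atiyah and I.~G. Macdonald. {\em Introduction to Commutative Algebra}. Addison-Wesley, 1969.
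\bibitem{dB} C.~de Boor. Divided differences. {\em Surveys in Approximation Theory}, 1:46--69, 2005.
\bibitem{CM} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In {\em Proceedings of the 51st ACM Symposium on Theory of Computing}, 2019. arXiv:1803.06521.
\bibitem{EH} S.~Engelke and A.~S. Hitz. Graphical models for extremes. {\em Journal of the Royal Statistical Society, Series B}, 82:871--932, 2020.
\bibitem{EIS} S.~Engelke, J.~Ivanovs and K.~Strokorb. Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.
\bibitem{F} J.~E. Freund. A bivariate extension of the exponential distribution. {\em Journal of the American Statistical Association}, 56:971--977, 1961.
\bibitem{HE} A.~Hitz and R.~Evans. One-component regular variation and graphical modeling of extremes. {\em Journal of Applied Probability}, 53:733--746, 2016.
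\bibitem{L} S.~L. Lauritzen. {\em Graphical Models}. Oxford University Press, 1996.
\bibitem{PS} I.~Papastathopoulos and K.~Strokorb. Conditional independence among max-stable laws. {\em Statistics \& Probability Letters}, 108:9--15, 2016.
\bibitem{RSW} H.~Rootz\'en, J.~Segers and J.~L. Wadsworth. Multivariate generalized Pareto distributions: parametrizations, representations, and properties. {\em Journal of Multivariate Analysis}, 165:117--131, 2018.
\end{thebibliography}
\end{document}
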